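# An Integral Test for Convergence Control with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a kernel Stein discrepancy (KSD) with a translation-invariant kernel certifies convergence to its target. For dissipative targets of polynomial growth, and kernels whose spectral density peaks at the origin, this happens exactly when a one-dimensional integral is finite. The same test identifies the moments that are forced to converge. It settles the cases left undecided by Gorham and Mackey (2017): on their class of targets, Gaussian and Matérn kernels fail in dimension two, and in every dimension above one the inverse multiquadric kernel with exponent $\beta$ succeeds if and only if $\beta>-1$. Neither slow decay of the kernel nor a non-vanishing Fourier transform is the deciding property. For short-range kernels we also treat anisotropic targets, and find, up to constants, the smallest discrepancy of $n$ points lying far from the target.

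## 1 Introduction

A measure of sample quality should be small only when the sample is close to the target distribution $P$ on $\mathbb R^d$. Stein discrepancies [5] address this task when $P$ is known only up to normalization. The kernel Stein discrepancy [4, 6, 10, 13] has a closed form, and is used to construct samples [2, 12] and to thin them [14]; see [11] for a survey. These methods drive the discrepancy to zero, so one needs to know whether doing so implies convergence to $P$.

Gorham and Mackey [6] studied this question for distantly dissipative targets with Lipschitz score. They proved three results.

- For $d=1$, any $C^2$ translation-invariant kernel with non-vanishing Fourier transform controls weak convergence.
- For every $d$, so does the inverse multiquadric (IMQ) kernel $(c^2+|x-y|^2)^\beta$ with $-1<\beta<0$.
- For $d\ge3$ and the standard Gaussian target, control fails if the kernel and its derivatives decay faster than $|x-y|^{-2d/(d-2)}$.

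These results leave undecided the Gaussian and Matérn kernels in the plane, every $\beta\le-1$ in the plane, and the range $-d/(d-2)\le\beta\le-1$ in higher dimensions.

Later work added sufficient conditions for logarithmically decaying kernels [2] and tilted kernels [7]. Barp et al. [1] developed a general theory of separation and convergence control. They showed in particular that the IMQ kernel enforces tightness for $1-\alpha<\beta<0$ under dissipativity of order $\alpha$. Kanagawa et al. [9] showed that standard KSDs can miss non-convergence of moments, and designed kernels that detect it. To our knowledge, the cases above have remained open, and no explicit necessary and sufficient condition has been available.

Our first contribution, in Section 3, is such a condition. It depends only on the growth exponent of the target and on the kernel's spectrum near the origin. It covers weak convergence and moments of every order, and it holds separately for each target, which may be non-radial and multimodal.

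Our second contribution, in Section 4, concerns short-range kernels such as the Gaussian. For slowly varying scores, which may grow at different rates in different directions, control is equivalent to integrability of $(1+|\text{score}|^2)^{-1}$. We also determine how quickly a sample far from the target can drive the discrepancy to zero. Section 5 gives examples.

## 2 Kernel Stein Discrepancy (KSD) and Convergence Control

Let $P$ have density proportional to $e^{-V}$, where $V\in C^1(\mathbb R^d)$, and let $s=-\nabla V$ be its score. We consider kernels
$$k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(d\omega),\qquad \int(1+|\omega|^2)\,\Lambda(d\omega)<\infty,$$
where $\Lambda$ is a nonzero symmetric measure. By Bochner's theorem, these are all the nonzero $C^2$ translation-invariant kernels. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $Tg=s\cdot g+\operatorname{div}g$. The KSD of a probability measure $Q$ is
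$$S(Q)=\sup_{\|g\|_{\mathcal H^d}\le1}\mathbb E_Q[Tg]$$
if $\mathbb E_Q|s|<\infty$, and is infinite otherwise.

**Definition 1.** For $\theta\ge0$, the KSD *controls convergence of order $\theta$* if $S(Q_n)\to0$ implies that $Q_n\to P$ weakly and $\mathbb E_{Q_n}|X|^\theta\to\mathbb E_P|X|^\theta$. Order zero is weak convergence.

We write $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. Positive constants $c,C$ may depend on $P$, $k$ and $\theta$, and $\asymp$ denotes equality up to such constants.

**Fourier form.** Inserting the spectral representation into the closed form of the KSD (Appendix E) gives the known formula (see, e.g., [16])
$$S(Q)^2=\int|w_Q|^2\,d\Lambda,\qquad w_Q(\omega)=\mathbb E_Q\big[(s(X)-i\omega)e^{-i\omega\cdot X}\big].\tag{1}$$
For a Schwartz vector field $g$, Fourier inversion gives
$$\mathbb E_Q[Tg]=(2\pi)^{-d}\int\hat g(\omega)\cdot w_Q(-\omega)\,d\omega.\tag{2}$$
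Hence, by Cauchy–Schwarz, if $\Lambda\ge f(\omega)\,d\omega$ then
$$|\mathbb E_Q[Tg]|\le S(Q)\Big(\int|\hat g|^2/f\Big)^{1/2},\tag{3}$$
with $0/0=0$. Finally, let $\widehat Q_n$ be the empirical measure of $n$ independent draws from $Q$. Computing a variance at each frequency in (1) gives
$$\mathbb E\,S(\widehat Q_n)^2\le S(Q)^2+\frac Cn\,\mathbb E_Q(1+|s|^2).\tag{4}$$

## 3 New Criterion: The Low-Frequency Integral

We use one assumption on the target and one on the kernel.

**(T)** There are $\alpha,c_1,c_2>0$ such that, for all large $|x|$,
$$x\cdot\nabla V(x)\ge c_1|x|^\alpha,\qquad|\nabla V(x)|\le c_2|x|^{\alpha-1}.$$

**(K)** The measure $\Lambda$ has a density $\lambda$. There are $K\ge1$ and a nonincreasing $\ell:(0,\infty)\to[0,\infty)$ such that, almost everywhere,
$$\ell(|\omega|)\le\lambda(\omega)\le K\,\ell\big(\min\{|\omega|,1\}/K\big).$$

Every distantly dissipative target with Lipschitz score satisfies (T) with $\alpha=2$. Assumption (K) holds whenever $\lambda$ is radially nonincreasing after an invertible linear change of variables. This includes Gaussian, Matérn and IMQ kernels and their preconditioned versions. It also holds whenever $\lambda$ is bounded, and bounded away from zero near the origin.

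Define
$$a(r)=\int_{|\omega|\le1/r}|\omega|^2\,\Lambda(d\omega),\qquad I(R)=\int_R^\infty\frac{r^{2\theta-2\alpha-1}}{a(r)}\,dr.$$

**Key Idea.** Unit mass spread suitably over a shell of radius $R$ has squared discrepancy at most of order $R^{2\alpha}a(R)$. Shells at different dyadic radii interact weakly. Mass can therefore be divided among them as current is divided among parallel resistors, and it escapes at vanishing cost when the total conductance is infinite. For $\theta=0$, this conductance is $I(1)$. Summing over dyadic shells in this way is familiar from Wiener's test in potential theory [15].

The planar Gaussian case can be checked directly. Let $P=\Lambda=\mathcal N(0,I_2)$. For $Q=\mathcal N(0,\tau I_2)$ we have $w_Q=i(\tau-1)\omega e^{-\tau|\omega|^2/2}$. For $\tau,\tau'\ge1$, two such functions have inner product in $L^2(\Lambda)$ equal to
$$\frac{2(\tau-1)(\tau'-1)}{(\tau+\tau'+1)^2}\le2\,\frac{\min(\tau,\tau')}{\max(\tau,\tau')}.$$
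Thus $Q_m=\frac1m\sum_{j=1}^m\mathcal N(0,4^jI_2)$ has $S(Q_m)^2\le10/(3m)$, while all its mass escapes to infinity.

The general result follows. Proofs of the theorems are in the supplement.

**Theorem 2 (Integral test).** *Assume (T) and (K), and let $\theta\ge0$. The KSD controls convergence of order $\theta$ if and only if $I(1)<\infty$. Moreover:*

1. *If $I(1)<\infty$, then for every $Q$ and every $R\ge1$,*
$$\mathbb E_Q\big[|X|^\theta\,\mathbf 1\{|X|\ge R\}\big]\le CR^{\theta-\alpha}+C\,I(R)^{1/2}S(Q).\tag{5}$$
2. *If $\theta=0$ and $I(1)=\infty$, there are equally weighted finite samples whose KSD tends to zero and whose distance from the origin tends to infinity.*

*Remark 1.* The kernel need not be characteristic, and $\lambda$ may have compact support. For example, the sinc kernel controls weak convergence when $d=1$ and $\alpha=2$. The proof shows that $w_Q$ is real analytic at any limit point $Q$, so its vanishing near the origin is enough. Analytic witness functions were used to identify distributions in [3], and for Stein discrepancies in [8]. There the kernel supplies analyticity. Here it follows from moment bounds that the Stein identities impose on $Q$.

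### 3.1 Arbitrary Translation-Invariant Kernels

Each direction has a version without (K). Write $a_\ell$ and $I_\ell$ for $a$ and $I$ computed from the measure $\ell(|\omega|)\,d\omega$.

**Theorem 3.** *Let $k$ be any kernel as in Section 2, and let $\theta\ge0$.*

1. *Assume (T). Suppose $\Lambda\ge\ell(|\omega|)\,d\omega$ for a nonincreasing $\ell\ge0$ with $I_\ell(1)<\infty$. Then the KSD controls convergence of order $\theta$, and (5) holds with $I_\ell$.*
2. *Let $P=\mathcal N(0,I_d)$, so that $\alpha=2$. If $I(1)=\infty$, the KSD does not control convergence of order $\theta$.*

*Remark 2.* Some regularity is needed for the equivalence in Theorem 2. For $d\ge2$, the kernel $(1+(x_1-y_1)^2)^{-1/4}$ has $I(1)<\infty$ when $\alpha=2$ and $\theta=0$. Yet $Q=\mathcal N(0,1)\otimes\delta_0$ has zero discrepancy from $\mathcal N(0,I_d)$.

### 3.2 Radial Kernels

For scale mixtures of Gaussians, the test can be read directly from the kernel.

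**Proposition 4.** *Assume (T). Let $k(x,y)=\varphi(|x-y|)$, where $\varphi(r)=\int_{(0,\infty)}e^{-tr^2}\nu(dt)$ and $0<\int(1+t)\,d\nu<\infty$. The KSD controls convergence of order $\theta$ if and only if*
$$\int_1^\infty\frac{R^{\,d+1+2\theta-2\alpha}}{\int_0^Rr^d|\varphi'(r)|\,dr}\,dR<\infty.$$

*Proof.* The spectral measure is a mixture of the laws $\mathcal N(0,2tI_d)$, so (K) holds. For $\varphi(r)=e^{-tr^2}$, both $a(R)$ and $R^{-d-2}\int_0^Rr^d|\varphi'|\,dr$ are comparable to $t\min\{1,(tR^2)^{-(d+2)/2}\}$, with constants depending only on $d$. Both quantities are linear in $\nu$, so they are comparable for every mixture. Apply Theorem 2. ∎

## 4 Short-Range Kernels and Finite Samples

Call $k$ *short-range* if $\Lambda$ has a continuous, strictly positive density $\lambda$ and $(1+|\omega|^2)\lambda(\omega)$ is bounded. Gaussian and $C^2$ Matérn kernels are examples. For these kernels we can dispense with (T).

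Call the score *slowly varying* if $|s(y)|\to\infty$ as $|y|\to\infty$ and, for some $N$ and some function $\epsilon$ vanishing at infinity,
$$|s(x)-s(y)|\le\epsilon(y)\,(1+|s(y)|)\,(1+|x-y|)^N\quad\text{for all }x,y.$$
This holds for every Lipschitz score with $|s|\to\infty$, and for $V=\sum_ix_i^{p_i}$ with even $p_i\ge2$. With $|A|$ denoting volume, put
$$Z(A)=\int_A\frac{dx}{1+|s(x)|^2},\qquad J_n=\sup_{|A|\le n}Z(A).$$

**Theorem 5.** *Let $k$ be short-range. If $Z(\mathbb R^d)=\infty$, the KSD does not control weak convergence. If $Z(\mathbb R^d)<\infty$ and the score is slowly varying, it does.*

The first statement needs only $V\in C^1$. In particular, for $d\ge2$ the Gaussian kernel fails on every target whose score grows at most linearly.

**Theorem 6 (Finite samples).** *Let $k$ be short-range and the score slowly varying. Let $\sigma_n(R)$ be the infimum of $S(Q)$ over probability measures on at most $n$ points of $\{|x|\ge R\}$. For each sufficiently large fixed $R$,*
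$$\sigma_n(R)\asymp J_n^{-1/2},$$
*with constants that may depend on $R$ but not on $n$. Equal weights attain this order.*

For distantly dissipative targets with Lipschitz score, $1+|s|^2\asymp1+|x|^2$. Hence, for $n\ge2$,
$$\sigma_n(R)\asymp\begin{cases}1,&d=1,\\(\log n)^{-1/2},&d=2,\\ n^{1/d-1/2},&d\ge3.\end{cases}$$
The failure in the plane therefore develops only logarithmically in the sample size.

## 5 Examples

**Standard kernels.** Gaussian and Matérn kernels have $a(R)\asymp R^{-d-2}$. For the IMQ kernel, $\int_0^Rr^d|\varphi'|\,dr$ has order $R^{d+2\beta}$, $\log R$ or $1$, according as $\beta$ is above, equal to or below $-d/2$. Under (T) we obtain exact ranges.

| Kernel | Control of order $\theta$ holds if and only if |
|---|---|
| Gaussian, Matérn | $\theta<\alpha-1-d/2$ |
| IMQ, $\beta<0$ | $\theta<\alpha-1-\min\{-\beta,\,d/2\}$ |

Taking $\alpha=2$ and $\theta=0$ decides all the cases listed in the introduction. For $\alpha=2$, the usual choice $\beta=-1/2$ controls exactly the moments of order below $1/2$. For $\alpha=4$, the Gaussian kernel controls weak convergence exactly when $d\le5$.

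**Anisotropic targets.** Let $V=\sum_ix_i^{p_i}$ with even $p_i\ge2$. The set $\{|s|\le t\}$ has volume of order $t^{\sum_i1/(p_i-1)}$. By Theorem 5, a short-range kernel controls weak convergence if and only if $\sum_i(p_i-1)^{-1}<2$.

In the remaining examples, $\alpha=2$ and $\theta=0$.

**The critical decay.** For $\gamma\ge0$, let $\varphi(r)=\int_0^1e^{-tr^2}\log^\gamma(e/t)\,dt$. At infinity, $\varphi\asymp r^{-2}\log^\gamma r$ and $|\varphi'|\asymp r^{-3}\log^\gamma r$. By Proposition 4, control holds exactly for $\gamma>0$ when $d=2$, and exactly for $\gamma>1$ when $d\ge3$.

**A product kernel.** Let $k=\prod_i(1+(x_i-y_i)^2)^{-1/2}$. Each factor has a spectral density $\lambda_1$ that decreases in $|t|$ and has order $\log(1/|t|)$ near zero. With $\ell=\lambda_1^d$, both $a(R)$ and $a_\ell(R)$ have order $R^{-d-2}\log^dR$ for large $R$. By Theorem 3, control holds for all targets with $\alpha=2$ if and only if $d\le2$.

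**Arbitrarily slow decay does not suffice.** Let $d\ge2$, and let $\zeta(r)$ decrease to zero. We construct $\varphi(r)=\sum_{n\ge1}2^{-n}e^{-t_nr^2}$ that eventually dominates $\zeta$ but does not control weak convergence.

Take $t_1=1$, and let $a^{(n)}$ be the contribution of the first $n$ terms to $a$. Since $a^{(n)}(r)\le C_nr^{-d-2}$, there is $\rho_n$ with $\int_1^{\rho_n}r^{-5}/a^{(n)}(r)\,dr\ge2n$. Choose $t_{n+1}<t_n/2$ so that
$$2d\,t_{n+1}\le a^{(n)}(\rho_n),\qquad\zeta(t_{n+1}^{-1/2})\le2^{-n-2}/e.$$
The later terms add at most $2d\,t_{n+1}$ to $a$. Hence $a\le2a^{(n)}$ on $[1,\rho_n]$, and $I(1)\ge n$ for every $n$. On the other hand, $\varphi(r)\ge2^{-n-2}/e\ge\zeta(r)$ for $t_{n+1}^{-1/2}\le r\le t_{n+2}^{-1/2}$.

## References

[1] A. Barp, C.-J. Simon-Gabriel, M. Girolami, L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR*, 2024.

[2] W. Y. Chen, L. Mackey, J. Gorham, F.-X. Briol, C. J. Oates. Stein points. *ICML*, 2018.

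[3] K. Chwialkowski, A. Ramdas, D. Sejdinovic, A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NIPS*, 2015.

[4] K. Chwialkowski, H. Strathmann, A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

[5] J. Gorham, L. Mackey. Measuring sample quality with Stein's method. *NIPS*, 2015.

[6] J. Gorham, L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

[7] J. Huggins, L. Mackey. Random feature Stein discrepancies. *NeurIPS*, 2018.

[8] W. Jitkrittum, W. Xu, Z. Szabó, K. Fukumizu, A. Gretton. A linear-time kernel goodness-of-fit test. *NIPS*, 2017.

[9] H. Kanagawa, A. Barp, A. Gretton, L. Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408.

[10] Q. Liu, J. Lee, M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

[11] Q. Liu, L. Mackey, C. J. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467.

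[12] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NIPS*, 2016.

[13] C. J. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 2017.

[14] M. Riabiz et al. Optimal thinning of MCMC output. *JRSS B*, 2022.

[15] N. Wiener. The Dirichlet problem. *Journal of Mathematics and Physics*, 1924.

[16] G. Wynne, M. Kasprzak, A. Duncan. A Fourier representation of kernel Stein discrepancy with application to goodness-of-fit tests for measures on infinite dimensional Hilbert spaces. *Bernoulli*, 2025.

# Supplementary

## A Band-Limited Test Functions

**Lemma 7.** *There is a strictly positive, radial, radially nonincreasing Schwartz function $\chi$ with $\chi(0)=1$, such that $\hat\chi$ is supported in the unit ball and $|\nabla\hat\chi(\omega)|\le C|\omega|$.*

*Proof.* We use the classical device of integrating out two dimensions. Let $\eta(y)=\eta_0(|y|)$ be a nonzero real radial Schwartz function on $\mathbb R^{d+2}$, with Fourier support in the ball of radius $1/2$. Put
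$$\chi(x)=\int_{\mathbb R^2}\eta(x,z)^2\,dz=2\pi\int_{|x|}^\infty\eta_0(t)^2\,t\,dt.$$
This function is Schwartz and radially nonincreasing. It is positive because the analytic function $\eta$ cannot vanish outside a ball. Its transform $\widehat{\eta^2}(\omega,0)$ is smooth, even and supported in the unit ball, which gives the gradient bound. Divide by $\chi(0)$. ∎

Since $y\cdot\nabla\chi(y)\le0$, for every integer $n\ge0$ and every $\varepsilon>0$ we have
$$T\big[-x|x|^{2n}\chi(\varepsilon x)\big]\ \ge\ (x\cdot\nabla V-d-2n)\,|x|^{2n}\chi(\varepsilon x).\tag{6}$$
The field in brackets is Schwartz, with Fourier support in $\{|\omega|\le\varepsilon\}$.

**Lemma 8 (Identification).** *Let $s$ have polynomial growth, and let $Q$ be a probability measure. Suppose $\mathbb E_Q[Tg]=0$ for all Schwartz fields $g$ with Fourier support in $\{|\omega|\le\rho\}$. Then $Q=P$ in each of the following cases:*

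*(a) the hypothesis holds for every $\rho$;*

*(b) it holds for some $\rho>0$, and (T) holds with $\alpha\ge1$.*

*Proof.* We first show that $\mathbb E_Q[Tg]=0$ for every Schwartz $g$. In case (a), the map $g\mapsto\mathbb E_Q[Tg]$ is continuous on Schwartz space and vanishes on a dense subspace.

In case (b), $x\cdot\nabla V\ge c|x|-C$ everywhere. Put $B_n=C+d+2n$ and $r_n=2B_n/c$. For $\varepsilon\le\rho$, (6) gives
$$\mathbb E_Q\big[(c|X|-B_n)|X|^{2n}\chi(\varepsilon X)\big]\le0.$$
The factor $c|x|-B_n$ is at least $B_n$ for $|x|>r_n$, and at least $-B_n$ elsewhere. Therefore
$$\mathbb E_Q\big[|X|^{2n}\chi(\varepsilon X)\mathbf 1\{|X|>r_n\}\big]\le r_n^{2n}.$$
Letting $\varepsilon\downarrow0$ gives $\mathbb E_Q|X|^{2n}\le2r_n^{2n}$. Since $r_n\le C(n+1)$, we obtain $\mathbb E_Q\cosh(t|X|)<\infty$ for small $t>0$.

Thus $w_Q$ extends holomorphically to a complex neighbourhood of $\mathbb R^d$. By (2) and the hypothesis, it vanishes on $\{|\omega|<\rho\}$. It therefore vanishes everywhere, and (2) gives $\mathbb E_Q[Tg]=0$ for all Schwartz $g$.

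In both cases, mollification extends the identity to $g\in C_c^1$. Take $g=e^Vf$ with $f\in C_c^\infty$. Then $Tg=e^V\operatorname{div}f$, so the measure $e^VQ$ has zero distributional gradient. It is a multiple of Lebesgue measure, and hence $Q=P$. ∎

## B Proof of Theorem 3

Throughout Appendices B and C, let $\kappa=\alpha-\theta$. Both $a(r)$ and $a_\ell(r)$ are at most $Cr^{-2}$. Consequently,
$$I(1)=I_\ell(1)=\infty\quad\text{whenever }\kappa\le1.\tag{7}$$

### Proof of Claim 1

Since $I_\ell(1)<\infty$, we have $\kappa>1$, and $\ell>0$ near zero. As in [6], we bound tails by finding a field $g$ for which $Tg$ is large far from the origin. We assemble it from dyadic pieces.

**Coefficients.** For $n,j\ge0$, put
$$\ell_n=\ell(2^{-n}),\qquad\gamma_n=2^{-n(d+2)}\ell_n,\qquad A_j=\sum_{n\ge j}\gamma_n.$$
The annulus $2^{-n-1}<|\omega|\le2^{-n}$ contributes between $c\gamma_n$ and $C\gamma_{n+1}$ to $a_\ell$. Hence $0<A_j<\infty$ and $a_\ell(2^j)\le CA_j$.

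Given $R\ge1$, choose $m\ge0$ with $2^{m-1}<R\le2^m$. Since $a_\ell$ is nonincreasing,
$$\sum_{j\ge m}\frac{2^{-2j\kappa}}{A_j}\le C\,I_\ell(R).$$
For $n\ge m$, define
$$b_n=\gamma_n\sum_{j=m}^n\frac{2^{-j\kappa}}{A_j}.$$
Indices with $\gamma_n=0$ have $b_n=0$ and are omitted below. Exchanging the order of summation gives
$$\sum_{n\ge j}b_n\ge2^{-j\kappa}\quad(j\ge m),\qquad\sum_{n\ge m}b_n=\sum_{j\ge m}2^{-j\kappa}\le CR^{-\kappa},\tag{8}$$
and
$$\sum_{n\ge m}\frac{b_n^2}{\gamma_n}=\sum_{i,j\ge m}\frac{2^{-(i+j)\kappa}}{A_{\min(i,j)}}\le C\sum_{j\ge m}\frac{2^{-2j\kappa}}{A_j}\le C\,I_\ell(R).\tag{9}$$

**Norm of the field.** Let $g_n(x)=-x\chi(2^{-n}x)$. By Lemma 7,
$$|\hat g_n(\omega)|\le C\,2^{n(d+2)}|\omega|\,\mathbf 1\{|\omega|\le2^{-n}\}.$$
For $n\le n'$ we have $\ell_n\le\ell_{n'}$, so
$$\int\frac{|\hat g_n||\hat g_{n'}|}{\ell(|\omega|)}\,d\omega\le\frac{C\,2^{n(d+2)}}{\ell_{n'}}\le\frac{C\,2^{-(n'-n)(d+2)/2}}{\sqrt{\gamma_n\gamma_{n'}}}.$$
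Let $g=\sum_{n=m}^Mb_ng_n$. Applying $2uv\le u^2+v^2$, summing the geometric factor and using (9), we obtain
$$\int\frac{|\hat g|^2}{\ell(|\omega|)}\,d\omega\le C\sum_n\frac{b_n^2}{\gamma_n}\le C\,I_\ell(R),$$
uniformly in $M$.

**Tail bound.** Put $u_M(x)=\sum_{n=m}^Mb_n\chi(2^{-n}x)$. By (8), $u_M\le CR^{-\kappa}$. By (6) and (T),
$$Tg\ge(c_1|x|^\alpha-C)u_M\ge c_1|x|^\alpha u_M-CR^{-\kappa}.$$
Apply (3) and let $M\to\infty$. Monotone convergence gives
$$\mathbb E_Q\big[|X|^\alpha u_\infty(X)\big]\le CR^{-\kappa}+C\,I_\ell(R)^{1/2}S(Q).$$
If $|x|\ge R$, then $2^{j-1}<|x|\le2^j$ for some $j\ge m$. Since $\chi\ge c$ on the unit ball, (8) gives $u_\infty(x)\ge c\,2^{-j\kappa}$. Thus $|x|^\alpha u_\infty(x)\ge c|x|^\theta$, which proves (5) with $I_\ell$.

**Convergence.** Suppose $S(Q_n)\to0$, and discard the finitely many terms with infinite KSD. By (5), the sequence is tight and $|X|^\theta$ is uniformly integrable. Let $Q$ be a subsequential weak limit, and choose $\rho$ with $\ell(\rho)>0$.

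If $g$ is Schwartz with Fourier support in $\{|\omega|\le\rho\}$, then $Tg$ is bounded and continuous, and the integral in (3) is finite. Hence $\mathbb E_Q[Tg]=0$. Since $\alpha\ge\kappa>1$, Lemma 8(b) gives $Q=P$. Thus $Q_n\to P$ weakly, and uniform integrability gives convergence of the moments. ∎

### A mixture of shells

The following construction serves both negative results. Suppose $I(1)=\infty$. We may assume $\kappa>0$. Indeed, control of order $\theta$ implies control of every smaller order, and by (7) we can replace any $\theta\ge\alpha$ by $\max\{0,\alpha-1\}$.

Suppose that $a_j:=a(2^j)>0$ for all $j\ge0$. Since $a$ is nonincreasing, $\sum_j2^{-2j\kappa}/a_j=\infty$. For each large $m$, we can therefore choose $m'$ so that
$$v_j:=\frac{2^{j(\theta-2\alpha)}}{a_j},\qquad W:=\sum_{j=m}^{m'}2^{j\theta}v_j=\sum_{j=m}^{m'}\frac{2^{-2j\kappa}}{a_j}\ge m.$$
Sums over $j$ now run from $m$ to $m'$. Given probability densities $q_j$ with $\int_{|x|\ge2^j}q_j\ge c$, define
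$$Q_m=(1-t)P+\frac1W\sum_jv_jq_j,\qquad t=\frac1W\sum_jv_j\le1.\tag{10}$$
Then $\mathbb E_{Q_m}[|X|^\theta\mathbf 1\{|X|\ge2^m\}]\ge c$, which rules out convergence of order $\theta$. Integration by parts gives $w_P=0$. To disprove control, it thus suffices to show
$$\int\Big|\sum_jv_jw_{q_j}\Big|^2d\Lambda\le CW,\tag{11}$$
since then $S(Q_m)^2\le C/W\to0$.

**Lemma 9.** *Let $h(\omega)=\sum_jv_j2^{j\alpha}\mathbf 1\{|\omega|\le2^{-j}\}$. If a measure $\Lambda'$ satisfies $\int_{|\omega|\le2^{-j}}|\omega|^2d\Lambda'\le Ca_j$ for all $j$, then $\int|\omega|^2h^2\,d\Lambda'\le CW$.*

*Proof.* Expand the square and use $v_j2^{j\alpha}a_j=2^{-j\kappa}$. The integral is at most
$$C\sum_{i\le j}v_iv_j2^{(i+j)\alpha}a_j=C\sum_iv_i2^{i\alpha}\sum_{j\ge i}2^{-j\kappa}\le C\sum_iv_i2^{i\theta}=CW.\qquad∎$$

### Proof of Claim 2

Let $q_j$ be proportional to $\chi(2^{-j}x)$. Its mass on $\{|x|\ge2^j\}$ is a positive constant. Since $s(x)=-x$,
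$$w_{q_j}=-i\nabla\hat q_j-i\omega\hat q_j,\qquad\hat q_j(\omega)=\hat\chi(2^j\omega)/\hat\chi(0).$$
Lemma 7 gives $|w_{q_j}(\omega)|\le C4^j|\omega|\mathbf 1\{|\omega|\le2^{-j}\}$. If all $a_j$ are positive, Lemma 9 with $\Lambda'=\Lambda$ proves (11).

Otherwise $a_j=0$ for all large $j$. The measures $(1-2^{-j\theta})P+2^{-j\theta}q_j$ then have zero KSD, and they do not converge to $P$ with order $\theta$. ∎

## C Proof of Theorem 2

**A majorant of the spectrum.** Let $L_n=K\ell(2^{-n-1}/K)$ for $n\ge0$, and $\delta_n=L_n-L_{n-1}\ge0$ for $n\ge1$. Define
$$\bar\lambda(\omega)=L_0+\sum_{n\ge1}\delta_n\mathbf 1\{|\omega|\le2^{-n}\}.$$
By (K), $\lambda\le\bar\lambda$ almost everywhere. On the unit ball, $\bar\lambda(\omega)\le K\ell(|\omega|/(2K))$. A change of variables gives, for $r\ge1$,
$$a_\ell(r)\le a(r)\le\int_{|\omega|\le1/r}|\omega|^2\bar\lambda\,d\omega\le Ca_\ell(2Kr)\le Ca_\ell(r).\tag{12}$$
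Since $\bar\lambda\ge L_j$ on $\{|\omega|\le2^{-j}\}$, it follows that
$$2^{-j(d+2)}L_j\le Ca_j.\tag{13}$$

**Sufficiency.** By (12), $I\asymp I_\ell$. Control and (5) follow from Claim 1 of Theorem 3.

**Necessity.** Suppose $I(1)=\infty$. Since $\Lambda\ne0$, (K) forces $\ell>0$ near zero, so all $a_j$ are positive. We use the mixture (10), with shells that follow the level sets of $V$.

Integrating (T) along rays gives $c_3|x|^\alpha\le V(x)\le c_4|x|^\alpha$ for large $|x|$. Choose $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi\le1$ and $\psi=1$ on $[c_3,2^\alpha c_4]$. For large $j$, put
$$q_j=\frac{\psi(2^{-j\alpha}V)}{Z_j},\qquad F_j=sq_j-\nabla q_j,$$
where $Z_j$ normalizes $q_j$. The numerator of $q_j$ equals one on $\{2^j\le|x|\le2^{j+1}\}$ and vanishes outside $\{c2^j\le|x|\le C2^j\}$. Hence $Z_j\asymp2^{jd}$ and $\int_{|x|\ge2^j}q_j\ge c$. Each point lies in a bounded number of the supports. Moreover,
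$$w_{q_j}=\hat F_j,\qquad|F_j|\le C2^{j(\alpha-1-d)}.$$

Let $\Psi(t)=\int_t^\infty\psi$. The field $sq_j$ is the gradient of the compactly supported function $2^{j\alpha}\Psi(2^{-j\alpha}V)/Z_j$. Thus $\int F_j=0$. Using $|e^{-i\omega\cdot x}-1|\le|\omega||x|$, we obtain
$$|\hat F_j(\omega)|\le C2^{j\alpha}|\omega|,\qquad\|F_j\|_2^2\le C2^{j(2\alpha-2-d)}.\tag{14}$$

Let $F=\sum_jv_jF_j$, and split it by index as $F=F_{\le n}+F_{>n}$. Since $\lambda\le\bar\lambda$,
$$\int|\hat F|^2\lambda\le L_0\|\hat F\|_2^2+2\sum_{n\ge1}\delta_n\|\hat F_{>n}\|_2^2+2\sum_{n\ge1}\delta_n\int_{|\omega|\le2^{-n}}|\hat F_{\le n}|^2.$$
By Plancherel's theorem, bounded overlap, (13) and (14), the first two terms total at most
$$C\sum_jv_j^2\|F_j\|_2^2L_j\le C\sum_jv_j^22^{2j\alpha}a_j=CW.$$
For $|\omega|\le2^{-n}$, (14) gives $|\hat F_{\le n}(\omega)|\le C|\omega|h(\omega)$. The third term is therefore at most $C\int|\omega|^2h^2\bar\lambda$. This is at most $CW$ by (12) and Lemma 9. We have proved (11), so control fails.

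When $\theta=0$, we have $t=1$ in (10). Thus $Q_m$ has compact support in $\{|x|\ge c2^m\}$. By (4), some finite equally weighted sample from this support has squared KSD at most $S(Q_m)^2+1/m$. This proves the final claim. ∎

## D Proofs of Theorems 5 and 6

**Lemma 10.** *Let $k$ be short-range, and let $A$ be a bounded set of positive volume. For every $n$, there are $n$ points in $A$ whose empirical measure satisfies*
$$S^2\le C\,\frac{1+|A|/n}{Z(A)}.$$

*Proof.* Let $Q$ have density $q=\mathbf 1_A/\big(Z(A)(1+|s|^2)\big)$. Then $w_Q=\widehat{sq}-i\omega\hat q$. Since $(1+|\omega|^2)\lambda$ is bounded, Plancherel's theorem gives
$$S(Q)^2\le C\int(1+|s|^2)q^2=C/Z(A).$$
Also $\mathbb E_Q(1+|s|^2)=|A|/Z(A)$. Apply (4). ∎

**Lemma 11.** *Let $k$ be short-range and the score slowly varying. There are $L>0$ and a function $\eta(R)\to0$ with the following property. For large $R$, let $E\subset\{|x|\ge R\}$ be a bounded Borel set, and let $A$ be its closed $L$-neighbourhood. Then, for every $Q$,*
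$$Q(E)\le C\,Z(A)^{1/2}S(Q)+\eta(R).$$

*Proof.* Let $\chi_1=\chi/\int\chi$, and choose $L$ with $\int_{|z|\le L}\chi_1\ge1/2$. Then $\chi_1*\mathbf 1_A\ge\frac12\mathbf 1_E$. For large $R$ we have $|s|\ge1$ on $A$. The field
$$g=\chi_1*\big(\mathbf 1_A\,s/|s|^2\big)$$
is Schwartz. Its Fourier support lies in the unit ball, where $\lambda\ge c$. Hence $\int|\hat g|^2/\lambda\le CZ(A)$. Next,
$$Tg(x)-(\chi_1*\mathbf 1_A)(x)=\int_A\frac{\big[\chi_1(x-y)(s(x)-s(y))+\nabla\chi_1(x-y)\big]\cdot s(y)}{|s(y)|^2}\,dy.$$
By slow variation and the rapid decay of $\chi_1$, the absolute value is at most
$$C\sup_{|y|\ge R-L}\big(\epsilon(y)+|s(y)|^{-1}\big),$$
uniformly in $x$ and $E$. This tends to zero as $R\to\infty$. Take expectations and apply (3). ∎

**Proof of Theorem 5.** Suppose $Z(\mathbb R^d)=\infty$. For each $m$, choose a bounded $A\subset\{|x|\ge m\}$ with $Z(A)\ge m$. Lemma 10 with $n\ge|A|$ gives a sample in $A$ with $S^2\le C/m$. Thus control fails.

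Now suppose that $Z(\mathbb R^d)<\infty$ and the score is slowly varying. Apply Lemma 11 to bounded sets increasing to $\{|x|\ge R\}$. This gives
$$Q(|X|\ge R)\le CS(Q)+\eta(R).$$
Any sequence with $S(Q_n)\to0$ is therefore tight. Slow variation implies that $s$ has polynomial growth, and $\lambda$ is bounded below on every ball. By (3), every subsequential limit satisfies the hypothesis of Lemma 8(a), and so equals $P$. ∎

**Proof of Theorem 6.** Fix $R$ large enough that Lemma 11 applies with $\eta(R)\le1/2$. Let $Q$ be supported on a set $E$ of at most $n$ points in $\{|x|\ge R\}$. The $L$-neighbourhood $A$ of $E$ has volume at most $Cn$. Splitting it into a bounded number of sets of volume at most $n$ gives $Z(A)\le CJ_n$. Lemma 11 now yields $S(Q)\ge cJ_n^{-1/2}$.

For the upper bound, placing all the points at one fixed location suffices as long as $J_n$ is bounded. Suppose then that $J_n\ge4|B_R|$, where $B_R=\{|x|<R\}$. Choose a bounded $A'$ with $|A'|\le n$ and $Z(A')\ge J_n/2$. The set $A=A'\setminus B_R$ has $Z(A)\ge J_n/4$. Lemma 10 gives $n$ equally weighted points in $A$ with $S^2\le C/J_n$. ∎

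## E Known Results

**Closed form of the KSD** [4, 6, 10]. Let
$$k_P(x,y)=\sum_{i=1}^d(s_i(x)+\partial_{x_i})(s_i(y)+\partial_{y_i})k(x,y).$$
If $\mathbb E_Q\,k_P(X,X)^{1/2}<\infty$, then $S(Q)^2=\mathbb E\,k_P(X,X')$ for independent $X,X'\sim Q$. For our kernels, the hypothesis is equivalent to $\mathbb E_Q|s|<\infty$.

**Uniform integrability.** Suppose $Q_n\to P$ weakly and all these measures have finite moments of order $\theta\ge0$. Then $\mathbb E_{Q_n}|X|^\theta\to\mathbb E_P|X|^\theta$ if and only if
$$\lim_{R\to\infty}\sup_n\mathbb E_{Q_n}\big[|X|^\theta\mathbf 1\{|X|\ge R\}\big]=0.$$

**Identity theorem.** A real analytic function on $\mathbb R^d$ that vanishes on a nonempty open set vanishes everywhere.
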